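# CIRCUITS, COALITIONAL KY FAN INEQUALITIES, AND STRONG NASH EQUILIBRIA WITH RESTRICTED COALITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of quasi-Ky Fan inequalities in which each of finitely many coalitions may deviate along its own linear subspace. For compact convex sets in finite dimensions, with lower semicontinuous and diagonally quasi-concave data and a closed set of feasible points, we determine exactly which arrangements of coalitions and subspaces guarantee a solution. The criterion rests on an analogue of Rado's transversal theorem for minimal linear dependences. As a first application, we characterize the families of coalitions against which every compact, continuous, quasi-concave generalized game of given dimensions has a stable profile, under standard assumptions on the constraints. As a second, we extend the dimension bound of Greenberg, Schofield and Strnad to voting with restricted amendments. For a budget that is amended by transfers along the edges of a connected graph, the exact quota is determined by the length of a longest cycle.

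**Keywords.** Generalized games; Ky Fan minimax inequality; Nakamura number; Rado's theorem; Strong Nash equilibrium.

## 1. Introduction

Many equilibrium existence theorems are proved through Fan's minimax inequality [1] or its version with moving constraints. Liu [2] established the latter in Hausdorff topological vector spaces and applied it to Aumann's strong Nash equilibria [3]. According to [2, Theorem 4.2], such an equilibrium exists in every compact generalized game with continuous quasi-concave payoffs and suitable constraints. This statement is too strong. On $[0,1]^2$, let
$$u_1(x)=x_1-2x_2,\qquad u_2(x)=x_2-2x_1.$$
The only Nash equilibrium is $(1,1)$, and both players prefer $(0,0)$. The proof in [2] picks one point of a finite set that is worst for all players and all coalitions at once, and there need be no such point.

The statement is true if only single players may deviate [4]-[6]. We therefore ask: *for exactly which families of coalitions is it true?* More generally, suppose that each coalition controls a linear subspace of directions. When does the convexity of individual preferences suffice to stabilize all the coalitions together?

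The existence results of Ichiishi [7], Nessah and Tian [8], and Scalzo [9] impose joint conditions on the preferences in a given game. So does Laraki [10], who allows an arbitrary family of permissible coalitions. Particular families have been studied in resource selection games [11], and the analogous question for cores was settled in [12].

The closest results come from voting theory. If every winning coalition controls the whole of $\mathbb R^d$, then a stable outcome is guaranteed precisely when $d\le\nu-2$, where $\nu$ is the Nakamura number [13]. This is due to Greenberg [14] for quota rules and to Schofield [15] and Strnad [16] in general; see also [17]. Kramer [18] and Shepsle [19] proved existence when votes are taken on one coordinate at a time. Konishi [20] treated separate electorates that control separate blocks of variables. In these theorems, the distinct subspaces involved form a direct sum. We know of no earlier criterion for arbitrary subspaces.

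Our results are as follows.

1. We give a dimension test for choosing a minimal linear dependence from prescribed finite-dimensional real subspaces (Theorem 2.1).
2. We deduce a necessary and sufficient condition for a finite-dimensional coalitional quasi-Ky Fan inequality to be solvable for all data satisfying (H1)-(H3) below (Theorem 2.2).
3. We answer the question above under the hypotheses of [2, Theorem 4.2], for any prescribed dimensions of the strategy sets (Theorem 3.1).
4. We find the invariant that replaces the dimension in the Greenberg-Schofield-Strnad theorem when amendments are confined to finitely many subspaces (Theorems 4.1 and 4.2).

## 2. Solutions of Coalitional Quasi-Ky Fan Minimax Inequalities

Let $N=\{1,\dots,n\}$ be the set of players. Unless stated otherwise, $V$ is a finite-dimensional Euclidean space. A *deviation structure* is a finite non-empty family $\mathscr D=(S_a,E_a)_{a\in A}$, where $\emptyset\ne S_a\subseteq N$ and $E_a$ is a linear subspace of $V$. The coalition $S_a$ may move the outcome in any direction of $E_a$, provided that all its members gain.

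Let $X\subseteq V$ be non-empty, convex and compact. Let $K:X\to2^X$, and let $\varphi_i:X\times X\to\mathbb R$ for $i\in N$. Put
$$\Delta=\{z\in X\mid z\in K(z)\},\qquad K_a(z)=K(z)\cap(z+E_a).$$
The *coalitional quasi-Ky Fan minimax inequality* is the problem
$$\begin{cases}\text{Find }x^*\in\Delta\text{ such that}\\ \min_{i\in S_a}\varphi_i(x,x^*)\le0\quad\text{for all }a\in A\text{ and }x\in K_a(x^*).\end{cases}\tag{2.1}$$
With one player and $E_a=V$, this is problem (2.3) of [2].

A correspondence $K$ is *lower semicontinuous* (l.s.c.) if $\{z\mid K(z)\cap O\ne\emptyset\}$ is open for every open set $O$. A function $\varphi$ is *0-diagonally quasi-concave* if $z\notin\operatorname{co}\{x\mid\varphi(x,z)>0\}$ for every $z$. We use three hypotheses.

**(H1)** $K$ is l.s.c. with non-empty convex values, and $\Delta$ is closed.

**(H2)** The restriction of each $K_a$ to $\Delta$ is l.s.c.

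**(H3)** Each $\varphi_i$ is l.s.c. on $X\times X$ and 0-diagonally quasi-concave.

For $C\subseteq A$, write $E_C=\sum_{a\in C}E_a$, with $E_\emptyset=\{0\}$.

**Definition 2.1.** A set $B\subseteq A$ with $|B|\ge2$ is *linked* if
$$\dim\sum_{C\in\pi}\big(E_C\cap E_{B\setminus C}\big)\ \ge\ |\pi|-1\quad\text{for every partition }\pi\text{ of }B.\tag{2.2}$$
The structure $\mathscr D$ is *coherent* if $\bigcap_{a\in B}S_a\ne\emptyset$ for every linked set $B$.

The space in (2.2) is spanned by the directions that one part of $\pi$ can produce and the remaining parts can undo. For example, two subspaces are linked exactly when they meet non-trivially, and $k\ge2$ copies of $\mathbb R^d$ are linked exactly when $k\le d+1$.

**Definition 2.2.** A *relation* of a finite family of vectors $(v_a)_{a\in B}$ is a vector $t\in\mathbb R^B$ with $\sum_a t_av_a=0$. The family is a *circuit* if $|B|\ge2$ and its relations are exactly the constant vectors. It is a *circuit of $\mathscr D$* if, in addition, $B\subseteq A$ and $v_a\in E_a$ for all $a\in B$.

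Equivalently, a circuit has at least two members, sum zero and rank $|B|-1$. Its proper subfamilies are linearly independent.

Rado's theorem [21] decides when independent vectors can be chosen from given subspaces. The next theorem does the same for circuits. Its proof is in Appendix 1.

**Theorem 2.1.** *Let $(E_a)_{a\in B}$ be a finite family of at least two subspaces of a finite-dimensional real vector space. There is a circuit $(v_a)_{a\in B}$ with $v_a\in E_a$ for all $a$ if and only if (2.2) holds.*

Thus $\mathscr D$ is coherent if and only if the coalitions in each of its circuits have a common member. The following lemma takes the place of the invalid step in [2]. When all $E_a$ equal $V$, it is the Carathéodory argument underlying [14]-[16].

**Lemma 2.1.** *Let $\mathscr D$ be a deviation structure in a real vector space $V$ of any dimension. Assume that $\bigcap_{a\in B}S_a\ne\emptyset$ for every circuit $(v_a)_{a\in B}$ of $\mathscr D$. Let $z\in V$, and let $P_i\subseteq V$ satisfy $z\notin\operatorname{co}P_i$ for each $i\in N$. Then*
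$$z\notin\operatorname{co}\bigcup_{a\in A}\Big((z+E_a)\cap\bigcap_{i\in S_a}P_i\Big).$$

*Proof.* Each set $C_a=\{v\in E_a\mid z+v\in\operatorname{co}P_i\text{ for all }i\in S_a\}$ is convex and does not contain $0$. Suppose that the conclusion fails. Grouping the terms of a convex combination by their index $a$, we obtain a non-empty set $B\subseteq A$ and an identity
$$\sum_{a\in B}\lambda_av_a=0,\qquad\lambda_a>0,\quad v_a\in C_a.\tag{2.3}$$
Choose (2.3) with $|B|$ minimal. Then $|B|\ge2$.

If $(\lambda_av_a)_{a\in B}$ had a non-constant relation $t$, the coefficients $(t_a-\min_bt_b)\lambda_a$ would give an identity (2.3) with fewer terms. Hence this family is a circuit of $\mathscr D$, and some player $i$ belongs to every $S_a$ with $a\in B$. By (2.3), $z$ is a convex combination of the points $z+v_a\in\operatorname{co}P_i$, a contradiction. □

For the converse, it is enough to consider players who want to be close to ideal points $p_i$:
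$$\varphi_i(x,z)=\|z-p_i\|^2-\|x-p_i\|^2.\tag{2.4}$$
These functions satisfy (H3). Suppose that $(v_a)_{a\in B}$ is a circuit with $\bigcap_{a\in B}S_a=\emptyset$. For each $i$, the vectors $v_a$ with $i\in S_a$ form a proper subfamily, so they are independent. We can therefore choose $g_i\in V$ such that
$$\langle g_i,v_a\rangle=1\quad\text{whenever }a\in B\text{ and }i\in S_a.\tag{2.5}$$

**Proposition 2.1.** *Assume that $0\in\operatorname{int}X$ and that $K\equiv X$ satisfies (H2). Assume also that, for each $z\in X\setminus\{0\}$, some $K_a(z)$ contains a point of smaller norm than $z$. If $\mathscr D$ is not coherent, then there are $p_1,\dots,p_n\in X$ such that (2.1), with the functions (2.4), has no solution.*

*Proof.* By Theorem 2.1, $\mathscr D$ has a circuit $(v_a)_{a\in B}$ with $\bigcap_{a\in B}S_a=\emptyset$. Take $g_i$ as in (2.5). The function
$$z\mapsto\|z\|-\min_{a\in A}\operatorname{dist}(0,K_a(z))$$
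is positive on the compact boundary $\partial X$, and it is l.s.c. by (H2). Hence it is at least some $\delta>0$ there. Put $p_i=\varepsilon g_i$, where $\varepsilon>0$ is so small that $p_i\in X$ and $2\|p_i\|<\delta$ for all $i$.

If $z\in\partial X$, there are $a\in A$ and $x\in K_a(z)$ with $\|x\|\le\|z\|-\delta$. Then $\|x-p_i\|<\|z-p_i\|$ for every $i$.

If $z\in\operatorname{int}X$, choose $a\in B$ with $\langle z,v_a\rangle\le0$, which is possible because $\sum_av_a=0$. For small $t>0$, we have $z+tv_a\in K_a(z)$ and
$$\varphi_i(z+tv_a,z)=2t\langle p_i-z,v_a\rangle-t^2\|v_a\|^2\ge2t\varepsilon-t^2\|v_a\|^2>0\quad(i\in S_a).$$
In neither case is $z$ a solution. □

We can now prove the main result. We use the following case of Michael's selection theorem [22, Theorem 3.1‴]: an l.s.c. correspondence from a metric space to the non-empty convex subsets of a Euclidean space has a continuous selection. The values need not be closed. The patching of two correspondences along $\Delta$ is standard; see [2] and [6].

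**Theorem 2.2.** *For a deviation structure $\mathscr D$ in a finite-dimensional Euclidean space $V$, the following are equivalent:*

*(a) $\mathscr D$ is coherent;*

*(b) problem (2.1) has a solution for every non-empty convex compact $X\subseteq V$ and all $K$ and $\varphi_i$ satisfying (H1)-(H3);*

*(c) problem (2.1) has a solution whenever $X$ is the closed unit ball of a subspace of $V$, $K\equiv X$, and the $\varphi_i$ are given by (2.4) with $p_i\in X$.*

*Proof.* (a)⇒(b). Put $P_i(z)=\{x\in X\mid\varphi_i(x,z)>0\}$ and
$$Q(z)=\bigcup_{a\in A}\Big(K_a(z)\cap\bigcap_{i\in S_a}P_i(z)\Big)\qquad(z\in\Delta).$$
Each $P_i$ has an open graph in $X\times X$. Lower semicontinuity is preserved by intersection with a correspondence of open graph, by unions, and by convex hulls. Hence $\operatorname{co}Q$ is l.s.c. on $\Delta$. Moreover, $\operatorname{co}Q(z)\subseteq K(z)$.

Suppose that (2.1) has no solution. Then
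$$G(z)=\begin{cases}\operatorname{co}Q(z),&z\in\Delta,\\K(z),&z\in X\setminus\Delta\end{cases}$$
has non-empty convex values. For every open set $O$,
$$\{z\mid G(z)\cap O\ne\emptyset\}=\{z\mid K(z)\cap O\ne\emptyset\}\setminus\{z\in\Delta\mid\operatorname{co}Q(z)\cap O=\emptyset\}.$$
This is an open set minus a closed set, so $G$ is l.s.c. The theorems of Michael and Brouwer give a point $z\in G(z)\subseteq K(z)$. Then $z\in\Delta$ and $z\in\operatorname{co}Q(z)$. This contradicts Lemma 2.1, which applies by (H3) and Theorem 2.1.

(b)⇒(c). Let $X$ be the unit ball of a subspace $V'$, and let $\Pi_a$ be the orthogonal projection onto $E_a\cap V'$. Then $K_a(z)$ is the ball in $z+(E_a\cap V')$ with centre $z-\Pi_az$ and radius $(1-\|z-\Pi_az\|^2)^{1/2}$. Both depend continuously on $z$, so (H2) holds. Hypotheses (H1) and (H3) are clear.

(c)⇒(a). Suppose that $\mathscr D$ is not coherent. By Theorem 2.1, it has a circuit whose coalitions have no common member. Let $V'$ be the span of this circuit, and let $X$ be the unit ball of $V'$. The structure $(S_a,E_a\cap V')_{a\in A}$ has the same circuit, so it is not coherent. Its subspaces span $V'$. Thus each non-zero $z\in X$ has $\Pi_az\ne0$ for some $a$, and then $z-\Pi_az\in K_a(z)$ has smaller norm than $z$. Proposition 2.1, applied in $V'$, shows that (c) fails. □

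The same criterion governs quasi-variational inequalities.

**Corollary 2.1.** *In the setting of Theorem 2.2, $\mathscr D$ is coherent if and only if, for all $X$ and $K$ satisfying (H1) and (H2) and all continuous maps $T_i:X\to V$, there is $x^*\in\Delta$ such that*
$$\max_{i\in S_a}\langle T_i(x^*),x-x^*\rangle\ge0\quad\text{for all }a\in A\text{ and }x\in K_a(x^*).\tag{2.6}$$

*Proof.* If $\mathscr D$ is coherent, apply Theorem 2.2 with $\varphi_i(x,z)=\langle T_i(z),z-x\rangle$. Conversely, take $T_i(z)=z-p_i$. By convexity of $\|\cdot-p_i\|^2$, a solution of (2.6) solves (2.1) with the functions (2.4). Hence Theorem 2.2(c) holds. □

## 3. Existence of Strong Nash Equilibria for Restricted Coalitions

Consider a generalized game $\Gamma=(X_i,F_i,u_i)_{i\in N}$. Write $X=\prod_iX_i$, $F_S=\prod_{i\in S}F_i$ and $F=F_N$. We call $\Gamma$ *regular* if

(i) each $X_i$ is a non-empty convex compact subset of a real Hausdorff topological vector space;

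(ii) each $F_i:X\to2^{X_i}$ has non-empty convex values, and either all the lower sections $\{z\mid y_i\in F_i(z)\}$ are open, or $X$ is finite-dimensional and all the $F_i$ are l.s.c.;

(iii) each $u_i$ is continuous and quasi-concave on $X$;

(iv) $\Delta=\{z\in X\mid z\in F(z)\}$ is closed.

With the first alternative in (ii), these are the hypotheses of [2, Theorem 4.2]. Let $\mathscr C$ be a non-empty family of non-empty coalitions. The next definition follows [10].

**Definition 3.1.** A point $x^*\in\Delta$ is a *$\mathscr C$-strong Nash equilibrium* if there are no $S\in\mathscr C$ and $y\in F_S(x^*)$ such that $u_i(y,x^*_{-S})>u_i(x^*)$ for all $i\in S$.

Fix $d=(d_i)_{i\in N}$ with $d_i\in\{0,1,2,\dots,\infty\}$. The number $d_i$ will bound the affine dimension of $X_i$. A player with $d_i=0$ has no choice to make, but must still agree to deviations by the coalitions that contain that player.

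**Definition 3.2.** A *$d$-tree in $\mathscr C$* is a tree whose vertices are at least two distinct members of $\mathscr C$. Each edge $\{S,T\}$ is labelled by a player in $S\cap T$, and each player $j$ labels at most $d_j$ edges.

**Proposition 3.1.** *Let $V=\prod_{j\in N}V_j$, where $V_j$ is a real vector space of dimension $d_j$, and put $E_S=\{v\mid v_j=0\text{ for }j\notin S\}$. For $\mathscr B\subseteq\mathscr C$, there is a circuit $(v^S)_{S\in\mathscr B}$ with $v^S\in E_S$ if and only if $\mathscr B$ is the vertex set of a $d$-tree.*

*Proof.* Given a $d$-tree, orient its edges. For each edge $e$ with label $j$, choose a vector $f_e\in E_{\{j\}}$ so that all these vectors are independent. Define
$$v^S=\sum_{e\text{ leaves }S}f_e-\sum_{e\text{ enters }S}f_e\in E_S.$$
Then $\sum_St_Sv^S=\sum_{e=(S,T)}(t_S-t_T)f_e$, which vanishes exactly when $t$ is constant.

Conversely, take a circuit with $k=|\mathscr B|$ members. Choose a basis of each $V_j$, and form the coordinate matrix with columns $v^S$. It has $k-1$ independent rows $r_1,\dots,r_{k-1}\in\mathbb R^{\mathscr B}$. Say that $r_l$ comes from the basis of $V_{j_l}$. Each $j$ occurs at most $d_j$ times among the $j_l$.

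The row $r_l$ has sum zero and vanishes at every $S$ with $j_l\notin S$. It is therefore a linear combination of differences $e_S-e_T$ of unit vectors with $j_l\in S\cap T$. Expanding the non-zero exterior product $r_1\wedge\dots\wedge r_{k-1}$, we find independent vectors $e_{S_l}-e_{T_l}$ with $j_l\in S_l\cap T_l$. By independence, the $k-1$ edges $\{S_l,T_l\}$ are distinct and contain no cycle. With the labels $j_l$, they form a $d$-tree on $\mathscr B$. □

**Remark 3.1.** For coordinate subspaces, Theorem 2.1 and Proposition 3.1 together give the known fact that a hypergraph is partition-connected if and only if it contains a spanning hypertree; see [23] and [24]. Theorem 2.1 extends this fact to arbitrary subspaces.

**Theorem 3.1.** *For any $\mathscr C$ and $d$, the following are equivalent:*

*(a) the vertices of every $d$-tree in $\mathscr C$ have a common member;*

*(b) every regular generalized game with $\dim X_i\le d_i$ for all $i$ has a $\mathscr C$-strong Nash equilibrium;*

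*(c) every game with $F_i\equiv X_i=[-1,1]^{m_i}$, where $m_i\le d_i$ is finite, and with payoffs $u_i(x)=-\|x-p_i\|^2$, $p_i\in X$, has a $\mathscr C$-strong Nash equilibrium.*

*If (a) fails and all $d_i$ are finite, then payoffs of this form give a counterexample on any prescribed convex compact sets $X_i\subseteq\mathbb R^{d_i}$ with non-empty interiors.*

*Proof.* (a)⇒(b). After a translation, assume that $0\in X_j$, and put $V_j=\operatorname{span}X_j$. By Proposition 3.1, the coalitions in every circuit of $\mathscr D=(S,E_S)_{S\in\mathscr C}$ have a common member.

Under the second alternative in (ii), apply Theorem 2.2 with $K=F$ and $\varphi_i(x,z)=u_i(x)-u_i(z)$. Hypothesis (H2) holds because $K_S(z)=F_S(z)\times\{z_{-S}\}$ for $z\in\Delta$.

Now assume the first alternative, and suppose that there is no equilibrium. Every point of $X$ has an open neighbourhood $U$ of one of the following two types, according to whether or not it lies in $\Delta$.

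- *Type 1.* There are $S\in\mathscr C$ and $y$ such that, for all $z\in U$, we have $y\in F_S(z)$ and $u_i(y,z_{-S})>u_i(z)$ for every $i\in S$.
- *Type 2.* The set $U$ is disjoint from $\Delta$, and there is $y$ with $y\in F(z)$ for all $z\in U$. In this case put $S=N$.

Take a finite subcover $(U_l)$, with associated data $(S_l,y^l)$, and a continuous partition of unity $(\rho_l)$ subordinate to it. Let
$$Y=\prod_{j\in N}\operatorname{co}\big(\{0\}\cup\{y^l_j\mid j\in S_l\}\big),\qquad f(z)=\sum_l\rho_l(z)\,(y^l,z_{-S_l}).$$
The set $Y\subseteq X$ is a polytope, and $f$ maps it continuously into itself. Let $z$ be a fixed point, and put $I=\{l\mid\rho_l(z)>0\}$. For every $j$,
$$\sum_{l\in I,\ j\in S_l}\rho_l(z)(y^l_j-z_j)=0.\tag{3.1}$$

Suppose that some $l\in I$ has type 2. Then every sum (3.1) is non-empty, so each $z_j$ is a convex combination of points of $F_j(z)$. This gives $z\in\Delta$, contrary to $z\in U_l$.

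Hence all $l\in I$ have type 1. The sets $P_i=\{x\in X\mid u_i(x)>u_i(z)\}$ are convex and do not contain $z$. Yet $z=f(z)$ is a convex combination of the points
$$(y^l,z_{-S_l})\in(z+E_{S_l})\cap\bigcap_{i\in S_l}P_i\qquad(l\in I).$$
This contradicts Lemma 2.1.

(b)⇒(c). The games in (c) are regular.

(c)⇒(a), and the last assertion. Suppose that a $d$-tree has a vertex set $\mathscr B$ with no common member. Put $m_j=d_j$ if $d_j$ is finite, and $m_j=|\mathscr B|$ otherwise. Let $X_j\subseteq\mathbb R^{m_j}$ be convex compact sets with non-empty interiors, translated so that $0\in\operatorname{int}X_j$. Proposition 3.1 gives a circuit $(v^S)_{S\in\mathscr B}$ in $\prod_j\mathbb R^{m_j}$. Take $g_i$ as in (2.5), and choose $\varepsilon>0$ so that $p_i=\varepsilon g_i\in X$ for all $i$.

Given $z\in X$, choose $S\in\mathscr B$ with $\langle z,v^S\rangle\le0$. The functional $\langle\cdot,v^S\rangle$ depends only on the coordinates in $S$, and it equals $\varepsilon$ on
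$$H=\operatorname{co}\{(p_i)_S\mid i\in S\}\subseteq\prod_{j\in S}X_j.$$
Thus $z_S\notin H$. The nearest point $y\in H$ to $z_S$ satisfies
$$\|z_S-h\|^2\ge\|y-h\|^2+\|z_S-y\|^2>\|y-h\|^2\qquad(h\in H).$$
Taking $h=(p_i)_S$ shows that every $i\in S$ prefers $(y,z_{-S})$ to $z$. Hence no $z$ is an equilibrium. □

If all the bounds $d_i$ are positive, the answer does not depend on them. The *components* of $\mathscr C$ are those of the graph that joins two coalitions when they intersect.

**Corollary 3.1.** *Assume that $d_i\ge1$ for all $i$. The statements of Theorem 3.1 hold if and only if the coalitions in each component of $\mathscr C$ have a common member. The largest such family has $2^{n-1}$ coalitions. If such a family contains all singletons, then it contains nothing else.*

*Proof.* Every $d$-tree lies in one component, which proves sufficiency. For necessity, take a component with no common member.

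If it contains two disjoint coalitions, a shortest path between them begins with $S_1,S_2,S_3$, where $S_1\cap S_3=\emptyset$. Any two labels chosen from $S_1\cap S_2$ and $S_2\cap S_3$ are distinct, so these three coalitions form a $d$-tree.

Otherwise, a minimal subfamily $S_1,\dots,S_k$ with empty intersection has $k\ge3$. Choose $j_l\in\bigcap_{r\ne l}S_r$. Since $j_l\notin S_l$, these players are distinct. For $1\le l<k$, label the edge $\{S_l,S_{l+1}\}$ by $j_{l+2}$, with indices taken modulo $k$. This is again a $d$-tree. In both cases, Theorem 3.1(a) fails.

Different components involve disjoint sets of players, say of sizes $n_b$. If each has a common member, then $|\mathscr C|\le\sum_b2^{n_b-1}\le2^{n-1}$. The family of all coalitions containing player 1 attains this bound. Finally, a coalition containing distinct players $i$ and $j$ puts $\{i\}$ and $\{j\}$ in the same component. □

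When some players have no choice to make, the dimensions matter.

**Example 3.1.** Let there be one central player and $m$ local players, each with $d_i=1$, together with a non-empty set $M$ of players with $d_i=0$. Let $\mathscr C$ consist of the coalitions that contain at most one local player and more than three quarters of $M$.

Every vertex of a $d$-tree has degree at most two. Every vertex of degree two lies on an edge labelled by the central player, and there is at most one such edge. The tree is therefore a path with at most four vertices, and these share a member of $M$. Hence every regular game of these dimensions has a $\mathscr C$-strong Nash equilibrium, however large $m$ is.

**Remark 3.2.** For the games in Theorem 3.1(c), the map $x\mapsto(-\nabla_{x_i}u_i(x))_{i\in N}$ equals $2x$ plus a constant. It is Lipschitz and strongly monotone, with both constants equal to 2. Thus the additional assumptions of [2, Theorems 5.2 and 5.3] do not enlarge the class of families that guarantee existence. In particular, the existence assertions of those theorems also fail for $n\ge2$.

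## 4. Existence of Voting Equilibria with Restricted Amendments

Let $\mathscr W$ be a non-empty family of non-empty *winning* coalitions. Its *Nakamura number* $\nu(\mathscr W)$ is the least size of a subfamily with empty intersection, or $\infty$ if there is none. Let $\mathscr E$ be a finite non-empty family of non-zero subspaces of $V$, describing the permitted kinds of amendment.

Any winning coalition may use any of these subspaces, so the deviation structure is $\mathscr W\times\mathscr E$. Let $c(\mathscr E)$ be the largest size of a circuit whose vectors all lie in $\bigcup_{E\in\mathscr E}E$. Then $2\le c(\mathscr E)\le\dim V+1$.

**Theorem 4.1.** *Let $V$ be finite-dimensional. For the structure $\mathscr W\times\mathscr E$, problem (2.1) is solvable for all data satisfying (H1)-(H3) if and only if $\nu(\mathscr W)>c(\mathscr E)$.*

*Proof.* Write $c=c(\mathscr E)$. If $\nu(\mathscr W)>c$, every circuit involves at most $c$ winning coalitions, and these have a common member.

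If $\nu(\mathscr W)\le c$, take a circuit $v_1,\dots,v_c$ with $v_l\in E_l\in\mathscr E$. Take also winning coalitions $S_1,\dots,S_c$, possibly repeated, with empty intersection. Add together the vectors that have the same pair $(S_l,E_l)$. At least two pairs remain, and the only relations among the resulting sums are constant. We obtain a circuit of $\mathscr W\times\mathscr E$ whose coalitions have no common member. Theorems 2.1 and 2.2 complete the proof. □

For $\mathscr E=\{V\}$, we have $c=\dim V+1$, which gives the bound of [14]-[17]. For the coordinate axes, we have $c=2$, which gives existence for voting on one issue at a time, as in [18] and [19]. The next result treats a class of intermediate cases.

Let $G$ be a connected simple graph on $m\ge2$ budget items, and let
$$X=\Big\{x\in\mathbb R^m_+\ \Big|\ \sum_jx_j=1\Big\}.$$
An amendment transfers money between the two ends of one edge of $G$. A budget is *stable* if no feasible amendment is strictly preferred by all members of a winning coalition. Let $c(G)$ be the length of a longest cycle of $G$, with $c(G)=2$ if $G$ is a tree.

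**Theorem 4.2.** *A stable budget exists for every profile of continuous quasi-concave payoffs on $X$ if and only if $\nu(\mathscr W)>c(G)$. If the winning coalitions are those with at least $q$ of the $n$ voters, where $1\le q\le n$, this condition is*
$$\frac qn>1-\frac1{c(G)}.$$

*Proof.* Take the barycentre of $X$ as the origin, and let $V=\{v\in\mathbb R^m\mid\sum_jv_j=0\}$. Let $\mathscr E$ consist of the lines $\mathbb R(e_j-e_k)$, where $\{j,k\}$ is an edge.

A circuit of size at least three contains no two parallel vectors. The minimal dependent sets of edge vectors are the cycles of $G$. Hence $c(\mathscr E)=c(G)$.

For $K\equiv X$, the budgets reachable from $z$ along the edge $\{j,k\}$ form the segment
$$\{z+t(e_j-e_k)\mid-z_j\le t\le z_k\},$$
written in the original coordinates. Its endpoints are continuous in $z$, so (H2) holds. Theorem 4.1, with $\varphi_i(x,z)=u_i(x)-u_i(z)$, proves sufficiency.

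Now suppose that $\nu(\mathscr W)\le c(G)$, so that the structure is not coherent. If $z$ is not the barycentre, connectedness gives an edge $\{j,k\}$ with $z_j\ne z_k$. Averaging these two coordinates strictly reduces the distance to the barycentre. Proposition 2.1 therefore supplies concave quadratic payoffs with no stable budget.

Finally, under the quota rule, $c$ winning coalitions (possibly repeated) can have empty intersection if and only if $c(n-q)\ge n$. □

For example, if $G$ is the complete bipartite graph $K_{2,m-2}$ with $m\ge4$, any quota above three quarters suffices, whatever the number of items. With unrestricted amendments, Greenberg's theorem requires $q/n>1-1/m$. On the other hand, if $G$ has a Hamiltonian cycle, the restriction to transfers along edges does not lower the required quota at all.

## 5. Concluding Remarks

Under the hypotheses used here, the only obstruction to a general existence theorem is a circuit of permitted moves whose coalitions have no common member. Theorem 2.1 detects circuits through dimensions, and for generalized games they correspond to labelled trees. Whenever the obstruction is present, it can be realized by preferences given by Euclidean distance.

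Our criteria concern existence for all preferences, so a particular game may have an equilibrium even when they fail. They also require every member of a deviating coalition to gain strictly. We have not treated deviations in which some members are indifferent, or arbitrary deviation subspaces in infinite dimensions.

## Appendix 1

*Proof of Theorem 2.1. Necessity:* Let $(v_a)_{a\in B}$ be a circuit with $v_a\in E_a$, and let $\pi$ be a partition of $B$. For $C\in\pi$,
$$s_C=\sum_{a\in C}v_a=-\sum_{a\in B\setminus C}v_a\in E_C\cap E_{B\setminus C}.$$
A relation among the $s_C$ gives a relation among the $v_a$, so it is constant. Hence the $s_C$ span a space of dimension $|\pi|-1$, which proves (2.2).

*Sufficiency:* We use induction on $k=|B|$. If $k=2$, the two subspaces share a non-zero vector $v$, and $(v,-v)$ is a circuit. Let $k\ge3$, and consider the linear space
$$W=\Big\{(w_a)\in\prod_{a\in B}E_a\ \Big|\ \sum_aw_a=0\Big\}.$$
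Let $r$ be the largest rank of a family in $W$. Then $r\le k-1$, and we must prove equality. Suppose that $r\le k-2$.

*Step 1: choice of a generic family.* For distinct $b,c\in B$, let $w^{bc}$ be obtained from $w$ by replacing $w_b$ and $w_c$ with their sum. Replacing $E_b$ and $E_c$ with $E_b+E_c$ preserves (2.2), because the partitions of the new index set correspond to the partitions of $B$ that keep $b$ and $c$ together. By induction, some $w\in W$ has $w^{bc}$ of rank $k-2$.

A minor that does not vanish identically on $W$ is non-zero on an open dense subset of $W$. Intersecting finitely many such subsets, we find $v\in W$ of rank $r$ such that $v^{bc}$ is a circuit for every pair $b\ne c$. Put $L=\operatorname{span}\{v_a\mid a\in B\}$.

Since $r\le k-2$, the family $v$ has a non-constant relation $t$. If $t_b=t_c$ for some $b\ne c$, then $t$ would give a non-constant relation of the circuit $v^{bc}$. Hence the numbers $t_a$ are pairwise distinct.

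*Step 2: a perturbation.* We claim that
$$\sum_at_aw_a\in L\quad\text{for every }w\in W.\tag{A.1}$$
The argument is the familiar one for an element of maximal rank in a space of matrices; compare [25]. Suppose that $y=\sum_at_aw_a\notin L$, and choose $J\subseteq B$ such that $(v_a)_{a\in J}$ is a basis of $L$. For small $\varepsilon\ne0$, the $r$ vectors $v_a+\varepsilon w_a$, $a\in J$, together with
$$y=\varepsilon^{-1}\sum_at_a(v_a+\varepsilon w_a),$$
are independent. They lie in the span of the family $v+\varepsilon w\in W$, which contradicts the definition of $r$. This proves (A.1).

*Step 3: iteration.* Let $w\in W$. By (A.1), there are scalars $\sigma_a$ with $\sum_at_aw_a=\sum_a\sigma_av_a$. Then $w'_a=t_aw_a-\sigma_av_a$ defines an element of $W$ with $w'_a\equiv t_aw_a\pmod L$. Repeating this construction gives
$$\sum_at_a^{\,h}w_a\in L\qquad(h=0,1,\dots,k-1).$$
The Vandermonde matrix $(t_a^{\,h})$ is invertible, since the $t_a$ are distinct. Therefore $w_a\in L$ for every $a\in B$ and every $w\in W$.

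Every vector of $E_a\cap E_{B\setminus\{a\}}$ is the $a$-th component of some $w\in W$. It follows that
$$\dim\sum_{a\in B}\big(E_a\cap E_{B\setminus\{a\}}\big)\le\dim L=r\le k-2.$$
This contradicts (2.2) for the partition into singletons. Hence $r=k-1$, and $W$ contains a circuit. □

## REFERENCES

[1] K. Fan, A minimax inequality and applications, in: O. Shisha (ed.), Inequalities III, pp. 103-113, Academic Press, 1972.

[2] J. Liu, Variational inequalities, Ky Fan minimax inequality, and strong Nash equilibria in generalized games, J. Nonlinear Var. Anal. 8 (2024), 249-264.

[3] R. J. Aumann, Acceptable points in general cooperative n-person games, in: Contributions to the Theory of Games IV, pp. 287-324, Princeton University Press, 1959.

[4] J. F. Nash, Equilibrium points in n-person games, Proc. Nat. Acad. Sci. 36 (1950), 48-49.

[5] G. Debreu, A social equilibrium existence theorem, Proc. Nat. Acad. Sci. 38 (1952), 886-893.

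[6] N. C. Yannelis, N. D. Prabhakar, Existence of maximal elements and equilibria in linear topological spaces, J. Math. Econom. 12 (1983), 233-245.

[7] T. Ichiishi, A social coalitional equilibrium existence lemma, Econometrica 49 (1981), 369-377.

[8] R. Nessah, G. Tian, On the existence of strong Nash equilibria, J. Math. Anal. Appl. 414 (2014), 871-885.

[9] V. Scalzo, Existence of strong equilibrium in discontinuous games, J. Math. Anal. Appl. 491 (2020), 124247.

[10] R. Laraki, Coalitional Nash equilibria, Cahier du LAMSADE 361, 2014.

[11] B. Caskurlu, O. Ekici, F. E. Kizilkaya, On existence of equilibrium under social coalition structures, arXiv:1910.04648.

[12] E. Boros, V. Gurvich, A. Vasin, Stable families of coalitions and normal hypergraphs, Math. Social Sci. 34 (1997), 107-123.

[13] K. Nakamura, The vetoers in a simple game with ordinal preferences, Int. J. Game Theory 8 (1979), 55-61.

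[14] J. Greenberg, Consistent majority rules over compact sets of alternatives, Econometrica 47 (1979), 627-636.

[15] N. Schofield, Social equilibrium and cycles on compact sets, J. Econom. Theory 33 (1984), 59-71.

[16] J. Strnad, The structure of continuous-valued neutral monotonic social functions, Soc. Choice Welf. 2 (1985), 181-195.

[17] M. Le Breton, On the core of voting games, Soc. Choice Welf. 4 (1987), 295-305.

[18] G. H. Kramer, Sophisticated voting over multidimensional choice spaces, J. Math. Sociol. 2 (1972), 165-180.

[19] K. A. Shepsle, Institutional arrangements and equilibrium in multidimensional voting models, Amer. J. Polit. Sci. 23 (1979), 27-59.

[20] H. Konishi, Equilibrium in abstract political economies: with an application to a public good economy with voting, Soc. Choice Welf. 13 (1996), 43-50.

[21] R. Rado, A theorem on independence relations, Quart. J. Math. 13 (1942), 83-89.

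[22] E. Michael, Continuous selections. I, Ann. of Math. 63 (1956), 361-382.

[23] L. Lovász, A generalization of Kőnig's theorem, Acta Math. Acad. Sci. Hungar. 21 (1970), 443-446.

[24] A. Frank, T. Király, M. Kriesell, On decomposing a hypergraph into k connected sub-hypergraphs, Discrete Appl. Math. 131 (2003), 373-383.

[25] H. Flanders, On spaces of linear transformations with bounded rank, J. London Math. Soc. 37 (1962), 10-16.
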